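\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\unit}{\mathbb{I}}
\newcommand{\dset}{\mathfrak{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\chisq}{\chi^2_{\kappa}}
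\newcommand{\kPD}{\kappa^{\mathrm{PD}}}
\newcommand{\kWYD}{\kappa^{\mathrm{WYD}}}
\newcommand{\Inner}[2]{\left\langle#1, #2\right\rangle}
\newcommand{\ketbra}[2]{\lvert#1\rangle\langle#2\rvert}

\begin{document}

\title{Exact tensorization of the strong data processing inequality for the
Kubo--Mori and related quantum chi-square divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum $\chisq$ divergences are indexed by a weight function $\kappa$. The strong
data processing inequality (SDPI) constant measures how much a channel contracts
such a divergence from a fixed reference state. It is said to tensorize if its
value for a product channel and a product state is the largest of the local values.
For arbitrary channels, tensorization is known for the weight $x^{-1/2}$ and is
known to fail for some other weights. We prove it for the Bogoliubov--Kubo--Mori
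weight $\log x/(x-1)$, for all finite-dimensional channels and all reference states
with full-rank input and output. More generally, in the power difference family,
which runs from the largest weight ($p=-1$) to the smallest ($p=2$), tensorization
holds if and only if $0\le p\le 1$. It also holds for the mean $\alpha$-divergences
with $1/4\le\alpha\le 3/4$, and whenever $|\arg(\sqrt z\,\kappa(z))|\le\pi/6$ off
the negative half-line; the angle $\pi/6$ is optimal. Finally, it holds for every
weight if all but at most one of the channels are entanglement-breaking.
\end{abstract}

\section{Introduction}

The data processing inequality expresses the principle that noise cannot make two
states easier to distinguish. It holds for the quantum $\chisq$ divergences
\cite{petz,lesniewski,temme}, a family indexed by the weight functions $\kappa$ in a
set $\Kset$ that is recalled in \S~\ref{subsec::div}. Once a channel $\E$ and a
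full-rank reference state $\sigma$ are fixed, one may ask for the best constant in
this inequality,
\begin{equation}
\label{eqn::sdpi}
\eta_{\chisq}(\E,\sigma):=\sup_{\rho\neq\sigma}
\frac{\chisq(\E(\rho)\,\|\,\E(\sigma))}{\chisq(\rho\,\|\,\sigma)}\in[0,1],
\end{equation}
where $\rho$ ranges over states. This is the \emph{strong data processing
inequality (SDPI) constant}.

For a system made of $N$ independent parts, \eqref{eqn::sdpi} is an optimization
problem whose dimension is exponential in $N$. The \emph{tensorization property}
reduces it to $N$ local problems: it states that the global constant equals the
largest local one. Cao and Lu \cite[Thm.~1]{caolu} proved this property for the
weight $\kappa_{1/2}(x)=x^{-1/2}$ and arbitrary channels, and for weights
$\kappa\ge\kappa_{1/2}$ when all the channels are quantum-classical (QC). Cao
\cite{cao} recently showed that it fails for
$\kappa_\alpha(x)=\frac12(x^{-\alpha}+x^{\alpha-1})$ when $\alpha$ is smaller than
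about $0.01$. The same paper asks what happens between this range and
$\alpha=1/2$, and which special classes of channels retain the property. To our
knowledge, $\kappa_{1/2}$ has remained the only weight for which tensorization is
known for all channels. It is also the only weight whose quadratic form factorizes
over product states \cite{caolu}, and the known proof depends on this
factorization.

Our main theorem shows that factorization is not needed. It involves the
\emph{power difference} weights
\begin{equation}
\label{eqn::pd}
\kPD_p(x):=\frac{p}{p-1}\,\frac{x^{p-1}-1}{x^p-1},\qquad -1\le p\le 2,
\end{equation}
which are defined by continuity at $x=1$ and at $p=0,1$.

\begin{theorem}
\label{thm::main}
Let $\kappa\in\Kset$. For $1\le j\le N$, let $\E_j$ be a quantum channel between
finite-dimensional systems, and let $\sigma_j$ be a state such that $\sigma_j$ and
$\E_j(\sigma_j)$ have full rank. Assume one of the following:
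\begin{enumerate}[(i)]
\item $\kappa=\kPD_p$ with $0\le p\le1$; this includes the Bogoliubov--Kubo--Mori
(BKM) weight $\kPD_1(x)=\log x/(x-1)$;
\item $\kappa=\kappa_\alpha$ with $1/4\le\alpha\le3/4$;
\item the analytic continuation of $\kappa$ satisfies
$|\arg(\sqrt z\,\kappa(z))|\le\pi/6$ for all $z\in\Complex\setminus(-\infty,0]$;
\item all but at most one of the channels $\E_j$ are entanglement-breaking.
\end{enumerate}
Then
\begin{equation}
\label{eqn::main}
\eta_{\chisq}(\E_1\otimes\cdots\otimes\E_N,\ \sigma_1\otimes\cdots\otimes\sigma_N)
=\max_{1\le j\le N}\eta_{\chisq}(\E_j,\sigma_j).
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Each of the first three cases contains $\kappa_{1/2}=\kPD_{1/2}$, and hence
the first case of \cite[Thm.~1]{caolu}. The fourth case contains the second case
of that theorem, since QC channels are entanglement-breaking.
\item The interval $[0,1]$ and the angle $\pi/6$ cannot be enlarged; see
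Theorem~\ref{thm::sharp}. We do not claim that the interval $[1/4,3/4]$ is optimal.
\item The BKM divergence is the second derivative at $\epsilon=0$ of the relative
entropy $D(\sigma+\epsilon(\rho-\sigma)\,\|\,\sigma)$ \cite{lesniewski}. The SDPI
constant of the relative entropy does not tensorize \cite[Prop.~4]{cao}.
Theorem~\ref{thm::main} shows that this failure cannot be seen at second order
around the reference state.
\end{enumerate}
\end{remark}

In the classical setting, tensorization for the $\chi^2$ divergence amounts to
Witsenhausen's theorem on the maximal correlation \cite{witsenhausen}, and Raginsky
\cite[Thm.~III.9]{raginsky} proved it for a wide class of $\Phi$-divergences. In the
quantum setting, Beigi \cite{beigi} introduced a maximal correlation that
tensorizes. George and Tomamichel \cite{george} extended this to the correlation
coefficients built from the power functions $x^k$, $0\le k\le1$; here too the
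underlying inner products factorize.

Let us outline the proof. Put $\phi(t)=e^t\kappa(e^{2t})$. The quadratic form of a
product of two states is described by the function $\phi(t_1+t_2)$. The product
channel contracts the forms described by $\phi(t_1)e^{\pm t_2}$ and
$e^{\pm t_1}\phi(t_2)$ at the desired rate on the relevant subspace, because these
forms factorize. The first ingredient is that a common contraction rate survives
sums, parallel sums and Schur complements (Lemma~\ref{lem::cone}). This principle is
classical in the theory of network connections and operator means
\cite{adt,at,kuboando}. The second ingredient, which is the new one, is an exact
expression of $\phi(t_1+t_2)$ in terms of the four factorizing functions by means of
these operations. For the power difference weights it follows from an algebraic
identity (Lemma~\ref{lem::identity}) and from the fact that a certain implicitly
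defined function has a Stieltjes derivative (Lemma~\ref{lem::stieltjes}). Case (ii)
uses another expression of this kind. Cases (iii) and (iv) follow from shorter
interpolation arguments.

\subsection*{Related notions of tensorization}
For the relative entropy, one can restore tensorization by allowing a reference
system in the definition of the SDPI constant; see Gao and Rouz\'e \cite{gaorouze}
and Hirche, George, Nuradha and Wilde \cite{hgnw}. These constants are in general
different from the ordinary one. The ordinary relative entropy constant tensorizes
for some special channels, such as erasure channels \cite[Lemma~3.11]{hrf}; further
examples are given in \cite[Sec.~4]{hgnw}. The present paper concerns only the
constant \eqref{eqn::sdpi}, without a reference system.

\subsection*{Contribution}
\begin{enumerate}[(i)]
\item We prove the equality \eqref{eqn::main} for arbitrary channels and the BKM
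divergence, and we determine exactly which power difference weights have this
property.
\item For the weights $\kappa_\alpha$ with $\alpha\le1/2$, we prove tensorization
for $\alpha\ge1/4$ and failure for $\alpha<0.0762\ldots$. This partly answers the
question on the transition raised in \cite{cao}. We also find the largest sector
condition around $\kappa_{1/2}$ that guarantees tensorization.
\item We show that tensoring with an entanglement-breaking channel obeys the
maximum rule for every weight, whatever the other channel is.
\end{enumerate}

In \S~\ref{sec::prelim} we reduce the problem to an inequality for weighted operator
norms. Theorem~\ref{thm::main} is proved in \S~\ref{sec::proof}. In
\S~\ref{sec::qubit} a qubit channel is used to test the sharpness of its
assumptions, and \S~\ref{sec::conclusion} lists the questions that remain open.

\section{Preliminaries}
\label{sec::prelim}

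In this section we write SDPI constants as weighted operator norms and describe the
operations on weights that preserve a bound on such norms.

\medskip
{\bf\noindent Notations.} All Hilbert spaces are finite-dimensional. We write
$\MM_n$ for the complex $n\times n$ matrices with the Hilbert--Schmidt inner
product, and $\dset_n^+$ for the full-rank density matrices. A channel is a
completely positive trace-preserving map $\E:\MM_n\to\MM_m$. Adjoints are denoted
by $\dagger$, and identity operators by $\unit$. Left and right multiplication by
$\sigma$ are denoted by $L_\sigma$ and $R_\sigma$. The open upper and lower
half-planes are $\Complex_+$ and $\Complex_-$.

\subsection{Quantum $\chisq$ divergences}
\label{subsec::div}

Let $\Kset$ be the set of operator monotone decreasing functions
$\kappa:(0,\infty)\to(0,\infty)$ with $\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$.

\begin{defn}[\cite{temme}]
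For $\kappa\in\Kset$, $\sigma\in\dset_n^+$ and a state $\rho$, let
\[
\chisq(\rho\,\|\,\sigma):=\Inner{\rho-\sigma}{\Omega^\kappa_\sigma(\rho-\sigma)},
\qquad \Omega^\kappa_\sigma:=R_\sigma^{-1}\kappa(L_\sigma R_\sigma^{-1}).
\]
\end{defn}

It is convenient to use a logarithmic variable. Set
\[
\phi_\kappa(t):=e^t\kappa(e^{2t}),\qquad
\Gamma_\sigma:=(L_\sigma R_\sigma)^{1/2},\qquad
H_\sigma:=\tfrac12\log(L_\sigma R_\sigma^{-1}).
\]
The function $\phi_\kappa$ is even. The operators $\Gamma_\sigma$ and $H_\sigma$ are
Hermitian and commute, and
\begin{equation}
\label{eqn::omega}
\Omega_\sigma^\kappa=\Gamma_\sigma^{-1}\phi_\kappa(H_\sigma),\qquad
R_\sigma^{-1}=\Gamma_\sigma^{-1}e^{H_\sigma},\qquad
L_\sigma^{-1}=\Gamma_\sigma^{-1}e^{-H_\sigma}.
\end{equation}

\subsection{Examples of $\kappa(x)$}

The following three families belong to $\Kset$; see \cite[Sec.~4.2]{hkpr}.

\begin{example}[Power difference weights]
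For $\kappa=\kPD_p$ with $-1\le p\le2$,
\begin{equation}
\label{eqn::phi_pd}
\phi_\kappa(t)=\frac{p}{1-p}\,\frac{\sinh((1-p)t)}{\sinh(pt)}.
\end{equation}
The values $p=-1,\frac12,1,2$ give, in this order, the largest weight
$\frac{1+x}{2x}$, the weight $\kappa_{1/2}$, the BKM weight, and the smallest weight
$\frac2{1+x}$.
\end{example}

\begin{example}[Mean $\alpha$-divergences]
For $\kappa=\kappa_\alpha$ with $0\le\alpha\le1$, we have
$\phi_\kappa(t)=\cosh((1-2\alpha)t)$.
\end{example}

\begin{example}[Wigner--Yanase--Dyson weights]
\label{eg::wyd}
For $-1\le\beta\le2$, the weight $\kappa=\kWYD_\beta$ is given by
\[
\phi_\kappa(t)=\frac{\sinh(\beta t)\sinh((1-\beta)t)}{\beta(1-\beta)\sinh^2t}.
\]
For $\beta=3/2$, an example considered in \cite{caolu}, this equals
$\frac{2(2\cosh t+1)}{3(\cosh t+1)}$. If $|\im t|<\pi/2$, then $\re\cosh t>0$, so
$\phi_\kappa(t)$ lies in the disc with diameter $[2/3,4/3]$. Since
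$\arcsin(1/3)<\pi/6$, the weight $\kWYD_{3/2}$ satisfies condition (iii) of
Theorem~\ref{thm::main}.
\end{example}

\subsection{Basic properties of weight functions}
\label{subsec::functions}

A function $F:(0,\infty)\to[0,\infty)$ is a \emph{Stieltjes function} if
\begin{equation}
\label{eqn::stieltjes}
F(z)=c+\int_{[0,\infty)}\frac{\ud\mu(m)}{z+m}
\end{equation}
for some $c\ge0$ and some positive measure $\mu$. It is a \emph{complete Bernstein
function} if $F(z)/z$ is a Stieltjes function. We use the following standard facts
\cite[Chaps.~6 and 7]{ssv}.
\begin{enumerate}[(F1)]
\item A function $F:(0,\infty)\to[0,\infty)$ is complete Bernstein (respectively,
Stieltjes) if and only if it extends holomorphically to
$\Complex\setminus(-\infty,0]$ with $\im F\ge0$ (respectively, $\im F\le0$) on
$\Complex_+$.
\item The reciprocal of a nonzero Stieltjes function is complete Bernstein.
\item If $F$ is complete Bernstein and $z_0\ge0$, then $(F(z)-F(z_0))/(z-z_0)$ is
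Stieltjes, where $F(0):=F(0+)$. This is immediate from the integral representation.
\end{enumerate}
By L\"owner's theorem, $\Kset$ consists of the Stieltjes functions with
$\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$.

Let $\Pset$ be the set of functions $h:\Real\to(0,\infty)$ that extend
holomorphically to the strip $|\im t|<\pi/2$ with $\re h\ge0$. This set is invariant
under real translations. The Herglotz representation in the variable $e^t$, which
ranges over the right half-plane, shows that $\Pset$ consists of the nonzero finite
functions
\begin{equation}
\label{eqn::herglotz}
h(t)=c_+e^t+c_-e^{-t}+\int_\Real\frac{\ud\mu(r)}{\cosh(t-r)},
\qquad c_\pm\ge0,\quad\mu\ge0.
\end{equation}
Comparing with \eqref{eqn::stieltjes}, we see that $h\in\Pset$ if and only if
$h(t)=e^tF(e^{2t})$ for a nonzero Stieltjes function $F$. Thus
$\kappa\mapsto\phi_\kappa$ is a bijection from $\Kset$ onto the set of even
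$\phi\in\Pset$ with $\phi(0)=1$.

\subsection{Operator norm formalism of SDPI constants}

We consider pairs $(\X,H)$ consisting of a Hilbert space and a Hermitian operator on
it. The tensor product of two such pairs is
$(\X_1\otimes\X_2,\ H_1\otimes\unit+\unit\otimes H_2)$. For a linear map
$T:(\X,H)\to(\X',H')$ and a function $\phi:\Real\to(0,\infty)$, put
\[
\eta_\phi(T):=\bigl\|\phi(H')^{1/2}\,T\,\phi(H)^{-1/2}\bigr\|^2 .
\]
This is the least $\eta\ge0$ with $T^\dagger\phi(H')T\le\eta\,\phi(H)$. It is
submultiplicative under composition, and
\begin{equation}
\label{eqn::duality}
\eta_{1/\phi}(T^\dagger)=\eta_\phi(T).
\end{equation}

\begin{defn}
The map $T$ is \emph{admissible} if $T^\dagger e^{H'}T\le e^{H}$ and
$T^\dagger e^{-H'}T\le e^{-H}$. The function $\phi$ is \emph{tensorizing} if
\begin{equation}
\label{eqn::tensorizing}
\eta_\phi(T_1\otimes T_2)\le\max\{\eta_\phi(T_1),\eta_\phi(T_2)\}
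\end{equation}
for all admissible maps $T_1$ and $T_2$.
\end{defn}

\begin{lemma}
\label{lem::closure}
Positive multiples, reciprocals, and strictly positive pointwise limits of
tensorizing functions are tensorizing.
\end{lemma}

\begin{proof}
Multiplying $\phi$ by a constant does not change $\eta_\phi$. By
\eqref{eqn::duality}, the adjoint of an admissible map is admissible, and
\eqref{eqn::tensorizing} for $\phi,T_1^\dagger,T_2^\dagger$ is
\eqref{eqn::tensorizing} for $1/\phi,T_1,T_2$. Finally, $\eta_\phi(T)$ is a
continuous function of finitely many values of $\phi$.
\end{proof}

For $\sigma\in\dset_n^+$, let $\X_\sigma$ be the orthogonal complement of
$\sigma^{1/2}$ in $\MM_n$. It is invariant under $H_\sigma$, because
$H_\sigma(\sigma^{1/2})=0$. The next lemma restates in this language the eigenvalue
formalism and the orthogonal decomposition used in \cite{caolu}.

\begin{lemma}
\label{lem::reduction}
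Let $\kappa\in\Kset$ and $\phi=\phi_\kappa$. Let $\E$ be a channel, and suppose that
$\sigma$ and $\omega=\E(\sigma)$ have full rank.
\begin{enumerate}[(i)]
\item The map $\widehat T:=\Gamma_\omega^{-1/2}\circ\E\circ\Gamma_\sigma^{1/2}$
restricts to an admissible map
$T_{\E,\sigma}:(\X_\sigma,H_\sigma)\to(\X_\omega,H_\omega)$.
\item $\eta_{\chisq}(\E,\sigma)=\eta_\phi(T_{\E,\sigma})$.
\item For two such pairs $(\E_j,\sigma_j)$, with $T_j=T_{\E_j,\sigma_j}$,
\[
\eta_{\chisq}(\E_1\otimes\E_2,\sigma_1\otimes\sigma_2)
=\max\{\eta_\phi(T_1),\ \eta_\phi(T_2),\ \eta_\phi(T_1\otimes T_2)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\widehat T(\sigma^{1/2})=\omega^{1/2}$. Since $\E^\dagger$ is unital,
also $\widehat T^\dagger(\omega^{1/2})=\sigma^{1/2}$. Hence
$\widehat T=1\oplus T_{\E,\sigma}$. The Schwarz inequality of Lieb and Ruskai
\cite{liebruskai} states that
$\E(A)\,\omega^{-1}\E(A)^\dagger\le\E(A\sigma^{-1}A^\dagger)$ for all $A$. Taking
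traces, for $A$ and for $A^\dagger$, gives
$\E^\dagger R_\omega^{-1}\E\le R_\sigma^{-1}$ and
$\E^\dagger L_\omega^{-1}\E\le L_\sigma^{-1}$. By \eqref{eqn::omega}, this means
that $\widehat T$ is admissible, and so is its restriction.

(ii) Since $\sigma$ has full rank, \eqref{eqn::sdpi} is the supremum of
$\Inner{A}{\E^\dagger\Omega_\omega^\kappa\E(A)}/\Inner{A}{\Omega_\sigma^\kappa(A)}$
over nonzero traceless Hermitian $A$. Both operators in this ratio are self-adjoint
and preserve Hermiticity. So for Hermitian $A$ and $B$, the value of either
quadratic form at $A+iB$ is the sum of its values at $A$ and $B$. The supremum is
therefore unchanged if $A$ ranges over all nonzero traceless matrices. These are the
matrices $\Gamma_\sigma^{1/2}(v)$ with $0\ne v\in\X_\sigma$, and the claim follows
from \eqref{eqn::omega}.

(iii) We have
$\Gamma_{\sigma_1\otimes\sigma_2}=\Gamma_{\sigma_1}\otimes\Gamma_{\sigma_2}$ and
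$H_{\sigma_1\otimes\sigma_2}=H_{\sigma_1}\otimes\unit+\unit\otimes H_{\sigma_2}$.
Expanding $(1\oplus T_1)\otimes(1\oplus T_2)$ gives
$T_{\E_1\otimes\E_2,\sigma_1\otimes\sigma_2}=T_1\oplus T_2\oplus(T_1\otimes T_2)$,
and the operators $H$ on both sides respect this decomposition. Now apply (ii).
\end{proof}

\subsection{A variational principle for contraction estimates}

Let $S:\X\to\X'$ be linear. Let $\mathbf H$ and $\mathbf H'$ be $d$-tuples of
commuting Hermitian operators on $\X$ and $\X'$, and let $\eta\ge0$. Define
\begin{equation}
\label{eqn::cone}
\Cone:=\bigl\{q:\Real^d\to[0,\infty)\ \big|\
S^\dagger q(\mathbf H')S\le\eta\,q(\mathbf H)\bigr\}.
\end{equation}
The following lemma is a form of the transformer inequality for parallel sums and
shorted operators \cite{adt,at,kuboando}. We include its short proof.

\begin{lemma}
\label{lem::cone}
Let $(q_r)$ be a measurable family in $\Cone$, and let $\mu$ be a nonzero positive
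measure. In each part, assume that the integral is finite everywhere.
\begin{enumerate}[(i)]
\item $\int q_r\ud\mu(r)\in\Cone$.
\item If the $q_r$ are strictly positive, then
$\bigl(\int q_r^{-1}\ud\mu(r)\bigr)^{-1}\in\Cone$.
\item Let $(P_r)$ be a measurable family of nonnegative real polynomials of degree
at most two on $\Real^k$. Then the function
\[
q(\mathbf t):=\inf_{\lambda\in\Real^k}\int q_r(\mathbf t)P_r(\lambda)\ud\mu(r)
\]
belongs to $\Cone$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because the condition in \eqref{eqn::cone} is linear in $q$. For
strictly positive $q$, this condition says that
$\|q(\mathbf H')^{1/2}Sq(\mathbf H)^{-1/2}\|^2\le\eta$. Taking adjoints, it is
equivalent to $Sq(\mathbf H)^{-1}S^\dagger\le\eta\,q(\mathbf H')^{-1}$, which is
linear in $1/q$. This proves (ii).

For (iii), write $P_r(\lambda)=(1,\lambda)\,\widehat P_r\,(1,\lambda)^{T}$ with a
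real positive semidefinite matrix $\widehat P_r$ of size $k+1$. Put
\[
Q:=\int\widehat P_r\otimes q_r(\mathbf H)\ud\mu(r),\qquad
Q':=\int\widehat P_r\otimes q_r(\mathbf H')\ud\mu(r).
\]
Then $(\unit\otimes S)^\dagger Q'(\unit\otimes S)\le\eta Q$. For $v\in\X$,
\begin{equation}
\label{eqn::short}
\Inner{v}{q(\mathbf H)v}=\inf\bigl\{\Inner{\mathbf v}{Q\mathbf v}\ \big|\
\mathbf v=(v,v_1,\dots,v_k),\ v_1,\dots,v_k\in\X\bigr\}.
\end{equation}
Indeed, in a joint eigenbasis of $\mathbf H$ the minimization splits into one
problem on $\Complex^{k+1}$ for each basis vector. In each of these the prescribed
coordinate can be made real by a phase. The matrix is real and positive
semidefinite, so imaginary parts of the other coordinates cannot lower the value.
The same formula holds for $\mathbf H'$ and $Q'$. Therefore, for every $\mathbf v$
as in \eqref{eqn::short},
\[
\Inner{Sv}{q(\mathbf H')Sv}
\le\Inner{(\unit\otimes S)\mathbf v}{Q'(\unit\otimes S)\mathbf v}
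\le\eta\Inner{\mathbf v}{Q\mathbf v}.
\]
Taking the infimum over $v_1,\dots,v_k$ proves (iii).
\end{proof}

The first part of the next lemma is the interpolation theorem for quadratic norms
\cite{donoghue}, which also underlies the data processing inequality \cite{petz}.

\begin{lemma}
\label{lem::interp}
Let $T:(\X,H)\to(\X',H')$ be admissible.
\begin{enumerate}[(i)]
\item $T^\dagger h(H')T\le h(H)$ for every $h\in\Pset$.
\item Let $B$ be a Hermitian operator on another Hilbert space. If
$W:\Real^2\to(0,\infty)$ satisfies $W(\cdot,t)\in\Pset$ for every real $t$, then
\[
(T\otimes\unit)^\dagger\,W(H'\otimes\unit,\unit\otimes B)\,(T\otimes\unit)
\le W(H\otimes\unit,\unit\otimes B).
\]
In particular, $\eta_\phi(T\otimes\unit)\le1$ for every $\phi\in\Pset$. The same
holds with the tensor factors exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $d=1$, $S=T$ and $\eta=1$ in \eqref{eqn::cone}. Then $e^{\pm t}\in\Cone$, so
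$1/\cosh(t-r)\in\Cone$ by Lemma~\ref{lem::cone}(ii). Now (i) follows from
\eqref{eqn::herglotz}. For (ii), apply (i) on each eigenspace of $B$. The bound on
$\eta_\phi(T\otimes\unit)$ is the case $W(s,t)=\phi(s+t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm::main}}
\label{sec::proof}

{\bf\noindent Setting up:}
By induction it suffices to treat $N=2$. In case (iv) we start from the exceptional
channel and add the others one at a time, so we may assume that $\E_2$ is
entanglement-breaking. By Lemma~\ref{lem::reduction}, it remains to prove
\eqref{eqn::tensorizing} for $\phi=\phi_\kappa$ and $T_j=T_{\E_j,\sigma_j}$. In the
first three cases we prove that $\phi_\kappa$ is tensorizing.

\medskip
{\bf\noindent Notations:}
Fix admissible maps $T_j:(\X_j,H_j)\to(\X_j',H_j')$ for $j=1,2$. Given $\phi$, let
$\Cone$ be the set \eqref{eqn::cone} for
\[
S=T_1\otimes T_2,\quad
\mathbf H=(H_1\otimes\unit,\unit\otimes H_2),\quad
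\mathbf H'=(H_1'\otimes\unit,\unit\otimes H_2'),\quad
\eta=\max_{j=1,2}\eta_\phi(T_j).
\]
Its elements are functions of $(t_1,t_2)\in\Real^2$, and \eqref{eqn::tensorizing} is
the statement
\begin{equation}
\label{eqn::goal}
\phi(t_1+t_2)\in\Cone .
\end{equation}
Inequalities between positive semidefinite operators can be tensored. Hence
Lemma~\ref{lem::interp}(i) gives
\begin{equation}
\label{eqn::generators}
\phi(t_1)h(t_2)\in\Cone\quad\text{and}\quad h(t_1)\phi(t_2)\in\Cone
\qquad\text{for all }h\in\Pset .
\end{equation}
We abbreviate $\ell(t_1,t_2):=\phi(t_1)\phi(t_2)$.

\medskip
{\bf\noindent Case (I): For $\kappa=\kPD_p$ with $0\le p\le1$.}
Let $0<b<a$ with $a+b=1$. It suffices to show that
\[
\phi(t):=\frac{\sinh(at)}{\sinh(bt)}
\]
is tensorizing. Indeed, by \eqref{eqn::phi_pd}, $\phi$ and $1/\phi$ are multiples of
$\phi_\kappa$ for $p=b$ and $p=a$. Lemma~\ref{lem::closure} then covers
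$p\in(0,\frac12)\cup(\frac12,1)$, and also the limits $p=0,\frac12,1$.

Define the positive functions
\[
q_\pm(t):=\frac{e^{\pm t}}{\phi(t)},\qquad
U(t):=\frac{\sinh^2(bt)}{\sinh^2t},\qquad
V(t):=\frac{\sinh^2(at)}{\sinh^2t}.
\]
We need two lemmas, which are proved at the end of this section.

\begin{lemma}
\label{lem::stieltjes}
There is a real-analytic function $\Phi$ on $(0,\infty)$ such that
$V(t)=\Phi(U(t))$ for all real $t$, and $\Phi'$ is a strictly positive Stieltjes
function.
\end{lemma}

With this $\Phi$, define a positive continuous function $g$ on $\Real^2$ by
\begin{equation}
\label{eqn::g}
\frac1{g(t_1,t_2)}:=\int_0^1\Phi'\bigl(uU(t_1)+(1-u)U(t_2)\bigr)\ud u .
\end{equation}
By the fundamental theorem of calculus,
\begin{equation}
\label{eqn::secant}
g(t_1,t_2)\,\bigl(V(t_1)-V(t_2)\bigr)=U(t_1)-U(t_2).
\end{equation}

\begin{lemma}
\label{lem::identity}
For all real $t_1$ and $t_2$,
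\[
\frac{\phi(t_1+t_2)}{\phi(t_1)\phi(t_2)}=\min_{\lambda\in\Real^2}J(\lambda),
\]
where
\[
4J(\lambda):=\sum_{j=1}^2\Bigl[q_-(t_j)(1+\lambda_j)^2+q_+(t_j)(1-\lambda_j)^2\Bigr]
+(\lambda_1+\lambda_2)^2+g(t_1,t_2)\,(\lambda_1-\lambda_2)^2 .
\]
\end{lemma}

The functions $\phi$ and $\phi q_\pm=e^{\pm t}$ belong to $\Pset$. So does
$\phi U=\sinh(at)\sinh(bt)/\sinh^2t$, which is a multiple of $\phi_\kappa$ for
$\kappa=\kWYD_a$ (Example~\ref{eg::wyd}). By \eqref{eqn::generators},
\begin{equation}
\label{eqn::members}
\ell,\quad \ell\,q_\pm(t_j),\quad \ell\,U(t_j)\ \in\ \Cone\qquad(j=1,2).
\end{equation}
Inserting the representation \eqref{eqn::stieltjes} of $\Phi'$ into \eqref{eqn::g},
we obtain
\[
\frac1{\ell g}=\frac c\ell+\int_0^1\!\!\int_{[0,\infty)}
\frac{\ud\mu(m)\ud u}{m\,\ell+u\,\ell\,U(t_1)+(1-u)\,\ell\,U(t_2)} .
\]
Each denominator on the right is a strictly positive element of $\Cone$. Hence
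$\ell g\in\Cone$ by Lemma~\ref{lem::cone}(ii). Together with \eqref{eqn::members},
this shows that $\ell J(\lambda)$ is a combination of six squares of affine
functions of $\lambda$, with coefficients in $\Cone$. By Lemma~\ref{lem::identity},
its minimum over $\lambda$ is $\phi(t_1+t_2)$. Lemma~\ref{lem::cone}(iii) now gives
\eqref{eqn::goal}.

\medskip
{\bf\noindent Case (II): For $\kappa=\kappa_\alpha$ with $1/4\le\alpha\le3/4$.}
Here $\phi(t)=\cosh(ct)$ with $c=|1-2\alpha|\le1/2$. For real $\lambda$, let
\[
F(k,\lambda):=e^k(1+\lambda)^2+e^{-k}(1-\lambda)^2-\frac1{\cosh k}
=\cosh k\,\bigl(1+\tanh^2k+4\lambda\tanh k+2\lambda^2\bigr).
\]
Writing $\tau_j=\tanh(ct_j)$, we have
\[
\tfrac12\bigl[F(ct_1,\lambda)\phi(t_2)+\phi(t_1)F(ct_2,-\lambda)\bigr]
=\ell\cdot\bigl[1+\tau_1\tau_2+\tfrac12(2\lambda+\tau_1-\tau_2)^2\bigr].
\]
Since $\ell\cdot(1+\tau_1\tau_2)=\phi(t_1+t_2)$, it follows that
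\begin{equation}
\label{eqn::cosh_min}
\phi(t_1+t_2)=\min_{\lambda\in\Real}\
\tfrac12\bigl[F(ct_1,\lambda)\phi(t_2)+\phi(t_1)F(ct_2,-\lambda)\bigr].
\end{equation}

The function $F(\cdot,\lambda)$ is real on $\Real$. It is holomorphic and
$O(e^{|\re z|})$ on the strip $|\im z|\le\pi/4$. For real $k$, integrate
$F(z,\lambda)/\sinh(2z-2k)$ along the boundary of this strip. The residue theorem
gives
\begin{equation}
\label{eqn::poisson}
F(k,\lambda)=\frac2\pi\int_\Real\frac{P_r(\lambda)}{\cosh(2k-2r)}\ud r,
\end{equation}
where
\[
P_r(\lambda):=\re F\Bigl(r+\frac{i\pi}4,\lambda\Bigr)
=\frac1{\sqrt2}\Bigl[e^r(1+\lambda)^2+e^{-r}(1-\lambda)^2
-\frac{2\cosh r}{\cosh 2r}\Bigr].
\]
The minimum over $\lambda$ of the sum of the first two terms in the bracket is
$2/\cosh r$. Since $\cosh2r\ge\cosh^2r$, the polynomial $P_r$ is nonnegative.

Because $0\le2c\le1$, the function $t\mapsto1/\cosh(2ct-2r)$ belongs to $\Pset$.
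Insert \eqref{eqn::poisson} into \eqref{eqn::cosh_min}. By \eqref{eqn::generators},
the resulting expression has the form required in Lemma~\ref{lem::cone}(iii), and
\eqref{eqn::goal} follows.

\medskip
{\bf\noindent Case (III): For weights satisfying the sector condition.}
The assumption says that $|\arg\phi|\le\pi/6$ on the strip $|\im t|<\pi/2$. Note
that $\phi$ has no zeros there, since $\re\phi$ is harmonic, nonnegative and not
identically zero. Hence
\[
W(t_1,t_2):=\frac{\phi(t_1+t_2)^2}{\phi(t_1)\phi(t_2)}
\]
belongs to $\Pset$ as a function of either variable when the other is fixed and
real. Applying Lemma~\ref{lem::interp}(ii) to one tensor factor and then to the
other gives $S^\dagger W(\mathbf H')S\le W(\mathbf H)$. Moreover,
$S^\dagger\ell(\mathbf H')S\le\eta^2\ell(\mathbf H)$. Consider the entire function
\[
z\mapsto\bigl(W^{1-z}\ell^{z}\bigr)^{1/2}(\mathbf H')\ S\
\bigl(W^{1-z}\ell^{z}\bigr)^{-1/2}(\mathbf H),
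\]
where the powers are defined using the real logarithms of $W$ and $\ell$. It is
bounded on $0\le\re z\le1$. Its norm is at most $1$ on $\re z=0$ and at most $\eta$
on $\re z=1$. By the three-lines theorem, its squared norm at $z=1/2$ is at most
$\eta$. Since $\sqrt{W\ell}=\phi(t_1+t_2)$, this is \eqref{eqn::goal}.

\medskip
{\bf\noindent Case (IV): For any $\kappa$ and entanglement-breaking $\E_2$.}
Now let $T_j=T_{\E_j,\sigma_j}$. An entanglement-breaking channel can be written as
a finite sum $\E_2(A)=\sum_k\tr(F_kA)\rho_k$, with states $\rho_k$ and a POVM
$\{F_k\}$ \cite{hsr}. We may assume that all $F_k$ are nonzero. Thus
$\E_2=\mathcal B\circ\mathcal M$ for the channels
\[
\mathcal M(A):=\sum_k\tr(F_kA)\ketbra kk,\qquad
\mathcal B(A):=\sum_k\langle k|A|k\rangle\rho_k ,
\]
and $\omega:=\mathcal M(\sigma_2)$ is diagonal and has full rank. The range of
$T_{\mathcal M,\sigma_2}$ lies in the subspace $\X_0$ of diagonal matrices in
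$\X_\omega$, on which $H_\omega=0$. Therefore $T_2=T''T'$, where $T'$ is an
admissible map into $(\X_0,0)$ and $T''$ is an admissible map out of $(\X_0,0)$.
Write
\[
T_1\otimes T_2=(\unit\otimes T'')\,(T_1\otimes\unit_{\X_0})\,(\unit\otimes T').
\]
By Lemma~\ref{lem::interp}(ii), both outer factors have $\eta_\phi\le1$. The middle
factor is a direct sum of copies of $T_1$, with the same operators $H_1$ and $H_1'$.
Hence $\eta_\phi(T_1\otimes T_2)\le\eta_\phi(T_1)$.

\medskip
To finish the proof of Theorem~\ref{thm::main}, it remains to prove the two lemmas
of Case (I). Both proofs use the variables
\[
X:=\coth(at),\qquad Z:=\coth(bt),\qquad
Y:=X+Z=\frac{\sinh t}{\sinh(at)\sinh(bt)} .
\]
Since $a+b=1$, we have the following identities of meromorphic functions of $t$:
\begin{equation}
\label{eqn::XYZ}
U=\frac{X^2-1}{Y^2},\qquad V=\frac{Z^2-1}{Y^2},\qquad
q_\pm=\frac{X\pm1}{Z\mp1},\qquad \coth t=\frac{1+XZ}{Y}.
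\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem::stieltjes}]
We first define $\Phi$ and derive a differential equation for it. We then show that
$\Phi$ is a complete Bernstein function, and use the equation to pass to $\Phi'$.

\smallskip
\noindent\emph{Step (I): Definition of $\Phi$.}
In the variable $w=t^2$,
\[
U=b^2\prod_{n\ge1}\Bigl(\frac{\pi^2n^2+b^2w}{\pi^2n^2+w}\Bigr)^2,
\]
and the same formula with $a$ in place of $b$ holds for $V$. On the interval
$-\pi^2<w<\infty$, both functions are analytic, have strictly negative derivative,
and decrease from $\infty$ to $0$. So $V=\Phi(U)$ for a real-analytic function
$\Phi:(0,\infty)\to(0,\infty)$ with
\[
\Phi'>0,\qquad \Phi(0+)=0,\qquad \Phi(b^2)=a^2 .
\]
By \eqref{eqn::XYZ},
\begin{equation}
\label{eqn::dU}
\frac1U\frac{\mathrm dU}{\mathrm dt}=2(bZ-\coth t)=\frac{2(bZ^2-aXZ-1)}{Y}
=Y\bigl[(1+b)V+aU-a\bigr].
\end{equation}
Exchanging $a$ and $b$ gives
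$V^{-1}\,\mathrm dV/\mathrm dt=Y[(1+a)U+bV-b]$. Consequently, with
$K(z):=(1+b)\Phi(z)+az-a$,
\begin{equation}
\label{eqn::ode}
z\,\Phi'(z)\,K(z)=\Phi(z)\bigl[b\,\Phi(z)+(1+a)z-b\bigr],\qquad z>0 .
\end{equation}

\smallskip
\noindent\emph{Step (II): $\Phi$ is a complete Bernstein function.}
For $k>0$ and $\re t>0$, let $\theta_k(t)$ be the continuous argument of
$\sinh(kt)$ that vanishes for $t>0$. In terms of principal arguments,
\begin{equation}
\label{eqn::theta}
\theta_k(t)=k\im t+\arg\bigl(1-e^{-2kt}\bigr)
=\arg t+\sum_{n\ge1}\arg\Bigl(1+\frac{k^2t^2}{\pi^2n^2}\Bigr).
\end{equation}
The second expression shows that $\theta_k(t)$ is strictly increasing in $k$ when
$t$ lies in the open first quadrant. Define the open set
\[
\mathcal O:=\bigl\{t\ \big|\ \re t>0,\ \ 0<\im t<\pi,\ \
\theta_1(t)-\theta_b(t)<\pi/2\bigr\}.
\]
On $\mathcal O$ we have $0<\theta_1-\theta_a<\theta_1-\theta_b<\pi/2$. The arguments
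of $U$ and $V$ are $-2(\theta_1-\theta_b)$ and $-2(\theta_1-\theta_a)$, so both $U$
and $V$ map $\mathcal O$ into $\Complex_-$. The last bracket in \eqref{eqn::dU} then
has negative imaginary part. Also $Y\ne0$ for $\re t>0$. Thus
$\mathrm dU/\mathrm dt\ne0$ on $\mathcal O$.

We claim that $U:\mathcal O\to\Complex_-$ is proper. Let $t_n\in\mathcal O$ with
$U(t_n)\to z\in\Complex_-$. Since $U\to0$ uniformly as $\re t\to\infty$, the
sequence is bounded. Let $t_*$ be a limit point, so that $U(t_*)=z$ and
$t_*\in\overline{\mathcal O}$. On the real and imaginary axes $U$ is real or
infinite, so $t_*$ lies on neither axis. On the half-line $\im t=\pi$, $\re t>0$,
formula \eqref{eqn::theta} gives $\theta_1=\pi$ and $\theta_b<\theta_{1/2}=\pi/2$,
so this half-line does not meet $\overline{\mathcal O}$. Finally,
$\theta_1(t_*)-\theta_b(t_*)=\pi/2$ would make $z$ real. Hence $t_*\in\mathcal O$,
which proves the claim.

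A proper local biholomorphism is a covering map, and $\Complex_-$ is simply
connected. Therefore $U$ maps each component of $\mathcal O$ biholomorphically onto
$\Complex_-$.

Let $w(z)$, for $z>0$, be the inverse of the function $w\mapsto U$ from Step (I).
It extends holomorphically to a set $\mathcal N$ that is a union of small discs, one
centered at each point of $(0,\infty)$. We have $w'(z)<0$ for $z>0$. By
\eqref{eqn::theta}, $\theta_1-\theta_b\to0$ when $t^2$ approaches a point of
$(-\pi^2,\infty)$. So, if the discs are small enough, then $w(z)\in\Complex_+$ and
$\sqrt{w(z)}\in\mathcal O$ for all $z\in\mathcal N\cap\Complex_-$. The set
$\mathcal N\cap\Complex_-$ is connected, so these points lie in a single component
$\mathcal O_0$ of $\mathcal O$. It follows that
$V\circ(U|_{\mathcal O_0})^{-1}:\Complex_-\to\Complex_-$ is an analytic continuation
of $\Phi$. By reflection and (F1), $\Phi$ is a complete Bernstein function.

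\smallskip
\noindent\emph{Step (III): $\Phi'$ is a Stieltjes function.}
We have $K(b^2)=(1+b)a^2+ab^2-a=0$. By (F3),
\[
\frac{K(z)}{z-b^2}=a+(1+b)\,\frac{\Phi(z)-\Phi(b^2)}{z-b^2}
\]
is a nonzero Stieltjes function. By (F2), its reciprocal $G(z):=(z-b^2)/K(z)$ is a
complete Bernstein function, and $G(0+)=b^2/a$. The definition of $K$ gives
\[
(1+b)\bigl[b\,\Phi+(1+a)z-b\bigr]=bK+2(z-b^2),\qquad
(1+b)\,\Phi\,G=z-b^2+a(1-z)G .
\]
The first identity turns \eqref{eqn::ode} into $(1+b)z\Phi'=(b+2G)\Phi$. The second
then yields
\begin{equation}
\label{eqn::Phi_prime}
(1+b)^2\,\Phi'(z)=b(1+b)\frac{\Phi(z)}z+2+2a\,\frac{G(z)-G(0+)}{z}-2a\,G(z).
\end{equation}
The first three terms on the right are Stieltjes functions, by Step (II) and (F3).
Also $\im G\ge0$ on $\Complex_+$. Thus $\im\Phi'\le0$ on $\Complex_+$. Since
$\Phi'>0$ on $(0,\infty)$, (F1) shows that $\Phi'$ is a Stieltjes function.
\end{proof}

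\begin{proof}[Proof of Lemma~\ref{lem::identity}]
The polynomial $J$ is strictly convex, and its coefficients are continuous in
$(t_1,t_2)$. So both sides of the identity are continuous, and we may assume that
$t_1$, $t_2$ and $t_1+t_2$ are nonzero. A subscript $j$ will denote evaluation at
$t_j$. By the addition formula for $\sinh$,
\[
M:=\frac{\phi(t_1+t_2)}{\phi(t_1)\phi(t_2)}=\frac{X_1+X_2}{Z_1+Z_2},
\qquad M+1=\frac{Y_1+Y_2}{Z_1+Z_2}.
\]
Put $D:=Y/(Z^2-1)=1/(YV)$. By \eqref{eqn::XYZ}, $1+q_\pm=D(Z\pm1)$, and therefore
\begin{equation}
\label{eqn::J}
J(\lambda)=-1+\frac12\sum_{j=1}^2D_j\bigl[Z_j(1+\lambda_j^2)-2\lambda_j\bigr]
-\frac{1-g}4(\lambda_1-\lambda_2)^2 .
\end{equation}
The minimizer is characterized by
\begin{equation}
\label{eqn::critical}
D_1(Z_1\lambda_1-1)=\frac{1-g}2(\lambda_1-\lambda_2)=-D_2(Z_2\lambda_2-1).
\end{equation}
We check that $\lambda_j:=Z_j-(M+1)/D_j$ solves these equations. Let
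\[
\delta:=\frac{X_1Z_2-X_2Z_1}{Z_1+Z_2}.
\]
First, $D_j(Z_j\lambda_j-1)=Y_j-(M+1)Z_j=X_j-MZ_j$. This equals $\delta$ for $j=1$
and $-\delta$ for $j=2$. Next, using $Z_j^2-1=Y_j^2V_j$,
\[
(Z_1+Z_2)(\lambda_1-\lambda_2)=Z_1^2-Z_2^2-(Y_1+Y_2)(Y_1V_1-Y_2V_2)
=-Y_1Y_2(V_1-V_2).
\]
Finally, \eqref{eqn::secant} and the identity $V-U=1-2X/Y$ give
\[
(1-g)(V_1-V_2)=(V_1-U_1)-(V_2-U_2)=-\frac{2(X_1Z_2-X_2Z_1)}{Y_1Y_2}.
\]
The last two displays imply $(1-g)(\lambda_1-\lambda_2)=2\delta$, so
\eqref{eqn::critical} holds. At a critical point, a quadratic polynomial equals its
constant term plus half of its linear term. Hence, by \eqref{eqn::J},
\[
\min J=-1+\frac12\sum_{j=1}^2D_j(Z_j-\lambda_j)=-1+(M+1)=M .\qedhere
\]
\end{proof}

\section{SDPI constants for the amplitude damping channel}
\label{sec::qubit}

We now examine how far the assumptions on $\kappa$ can be relaxed. The channel and
the two-qubit perturbation below are those of Cao's counterexample for $\kappa_0$
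\cite[Sec.~2.1]{cao}. We evaluate them for a general weight.

\subsection{A necessary condition}

For $u>0$, let $\sigma_u:=\diag(u,1)/(1+u)$. Given $0<u<v$, put
$\lambda:=(1+u)/(1+v)$, and let $\E$ be the qubit channel with Kraus operators
$\diag(1,\sqrt\lambda)$ and $\sqrt{1-\lambda}\,\ketbra01$. Then
$\E(\sigma_u)=\sigma_v$.

\begin{lemma}
\label{lem::damping}
For every $\kappa\in\Kset$,
\[
\eta_{\chisq}(\E,\sigma_u)=\frac{\kappa(v)}{\kappa(u)},\qquad
\eta_{\chisq}(\E\otimes\E,\sigma_u\otimes\sigma_u)\ge\frac{\kappa(v^2)}{\kappa(u^2)}.
\]
Hence \eqref{eqn::main} fails for two copies of a qubit channel unless
$u\mapsto\kappa(u^2)/\kappa(u)$ is nonincreasing.
\end{lemma}

\begin{proof}
The matrices $\ketbra01$, $\ketbra10$ and $\diag(1,-1)$ form a basis of the
traceless matrices. They are orthogonal for the form $\Omega^\kappa_{\sigma_u}$,
with squared norms $(1+u)\kappa(u)$, $(1+u)\kappa(u)$ and $(1+u)^2/u$, and likewise
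for $\sigma_v$. The channel multiplies them by $\sqrt\lambda$, $\sqrt\lambda$ and
$\lambda$. Thus
$\eta_{\chisq}(\E,\sigma_u)=\max\{\kappa(v)/\kappa(u),\,u/v\}$. The first entry is
the maximum, because $x\kappa(x)=\kappa(1/x)$ is nondecreasing.

For two copies, $\ketbra{00}{11}+\ketbra{11}{00}$ has squared norm
$2(1+u)^2\kappa(u^2)$ and is multiplied by $\lambda$. This gives the lower bound.
\end{proof}

\subsection{Dependence on $\kappa$}

\begin{theorem}
\label{thm::sharp}
The equality \eqref{eqn::main} fails for two copies of a qubit channel, with
full-rank input and output reference states, in each of the following cases:
\begin{enumerate}[(i)]
\item for $\kappa=\kPD_p$ with $p\in[-1,0)\cup(1,2]$;
\item for $\kappa=\kappa_\alpha$ with $0\le\min\{\alpha,1-\alpha\}<\alpha_0$, where
$\alpha_0:=\frac12\bigl(1-(6\sqrt3-9)^{-1/2}\bigr)=0.0762\ldots$;
\item given any $\vartheta>\pi/6$, for some $\kappa\in\Kset$ with
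$|\arg(\sqrt z\,\kappa(z))|\le\vartheta$ on $\Complex\setminus(-\infty,0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\kappa(u^2)/\kappa(u)=(1+u^{p-1})/(1+u^p)$. For $p>1$, this function
exceeds $1$ on $(0,1)$ and tends to $1$ as $u\to0$. For $p<0$, it is less than $1$
on $(1,\infty)$ and tends to $1$ as $u\to\infty$. In neither case is it
nonincreasing, so Lemma~\ref{lem::damping} applies.

For the other two parts, put $u=e^{2t}$ and $\psi=(\log\phi_\kappa)'$. Then
$\kappa(u^2)/\kappa(u)=e^{-t}\phi_\kappa(2t)/\phi_\kappa(t)$, and it suffices to
find $t$ with
\begin{equation}
\label{eqn::violation}
2\psi(2t)-\psi(t)>1 .
\end{equation}

(ii) Let $c=|1-2\alpha|$ and $\tau=\tanh(ct)$. The left side of
\eqref{eqn::violation} is $c\bigl(\frac{4\tau}{1+\tau^2}-\tau\bigr)$. At
$\tau=(2\sqrt3-3)^{1/2}$ it equals $c\,(6\sqrt3-9)^{1/2}$, which exceeds $1$ by
assumption.

(iii) Choose $c\in(1/3,1]$ with $c\pi/2\le\vartheta$. For $r>0$, let
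\[
\phi(t):=\Bigl(\frac{\cosh(t-r)\cosh(t+r)}{\cosh^2r\,\cosh t}\Bigr)^{c}
=\Bigl(\frac{\cosh t}{\cosh^2r}+\frac{\tanh^2r}{\cosh t}\Bigr)^{c}.
\]
The expression in parentheses has positive real part for $|\im t|<\pi/2$, so
$|\arg\phi|\le c\pi/2$ there. As $\phi$ is even and $\phi(0)=1$, we have
$\phi=\phi_\kappa$ for some $\kappa\in\Kset$ by \S~\ref{subsec::functions}. Now
$\psi(t)=c\,[\tanh(t-r)+\tanh(t+r)-\tanh t]$. At $t=2r/3$, the left side of
\eqref{eqn::violation} tends to $3c>1$ as $r\to\infty$.
\end{proof}

Theorems~\ref{thm::main} and \ref{thm::sharp} together show that, for
$-1\le p\le2$, the SDPI constant associated with $\kPD_p$ tensorizes for all
channels if and only if $0\le p\le1$. The BKM weight lies exactly at an endpoint of
this range.

\section{Conclusion and outlook}
\label{sec::conclusion}

Exact tensorization of SDPI constants is not confined to $\kappa_{1/2}$. For
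finite-dimensional channels with full-rank input and output reference states, it
holds for the BKM divergence, for the power difference weights with $0\le p\le1$,
for the mean $\alpha$-divergences with $1/4\le\alpha\le3/4$, and under the sector
condition with angle $\pi/6$. For any other weight, a counterexample needs at least
two channels that are not entanglement-breaking.

We have not classified all the weights that tensorize. In particular, the range
$\alpha_0\le\alpha<1/4$ of the mean $\alpha$-divergences is left open. The proofs of
Cases (I) and (II) use the product structure of $T_1\otimes T_2$ only through
\eqref{eqn::generators}, whereas Case (III) applies the two factors one after the
other. Combining the two methods may narrow this range.

\begin{thebibliography}{99}

\bibitem{adt} W.~N. Anderson, Jr., R.~J. Duffin, and G.~E. Trapp.
Matrix operations induced by network connections.
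\emph{SIAM J. Control} 13, 446--461, 1975.

\bibitem{at} W.~N. Anderson, Jr. and G.~E. Trapp.
Shorted operators. II.
\emph{SIAM J. Appl. Math.} 28, 60--71, 1975.

\bibitem{beigi} S.~Beigi.
A new quantum data processing inequality.
\emph{J. Math. Phys.} 54, 082202, 2013.

\bibitem{cao} Y.~Cao.
Counterexamples to the tensorization property of strong data processing
inequalities for quantum divergences.
arXiv:2608.13204, 2026.

\bibitem{caolu} Y.~Cao and J.~Lu.
Tensorization of the strong data processing inequality for quantum chi-square
divergences.
\emph{Quantum} 3, 199, 2019. arXiv:1904.06562.

\bibitem{donoghue} W.~F. Donoghue, Jr.
The interpolation of quadratic norms.
\emph{Acta Math.} 118, 251--270, 1967.

\bibitem{gaorouze} L.~Gao and C.~Rouz\'e.
Complete entropic inequalities for quantum Markov chains.
\emph{Arch. Ration. Mech. Anal.} 245, 183--238, 2022.

\bibitem{george} I.~George and M.~Tomamichel.
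A unified approach to quantum contraction and correlation coefficients.
arXiv:2505.15281, 2025.

\bibitem{hkpr} F.~Hiai, H.~Kosaki, D.~Petz, and M.~B. Ruskai.
Families of completely positive maps associated with monotone metrics.
\emph{Linear Algebra Appl.} 439, 1749--1791, 2013.

\bibitem{hgnw} C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde.
Conditional contraction coefficients and their applications to quantum networks.
arXiv:2608.27171, 2026.

\bibitem{hrf} C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a.
On contraction coefficients, partial orders and approximation of capacities for
quantum channels.
\emph{Quantum} 6, 862, 2022.

\bibitem{hsr} M.~Horodecki, P.~W. Shor, and M.~B. Ruskai.
Entanglement breaking channels.
\emph{Rev. Math. Phys.} 15, 629--641, 2003.

\bibitem{kuboando} F.~Kubo and T.~Ando.
Means of positive linear operators.
\emph{Math. Ann.} 246, 205--224, 1980.

\bibitem{lesniewski} A.~Lesniewski and M.~B. Ruskai.
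Monotone Riemannian metrics and relative entropy on noncommutative probability
spaces.
\emph{J. Math. Phys.} 40, 5702--5724, 1999.

\bibitem{liebruskai} E.~H. Lieb and M.~B. Ruskai.
Some operator inequalities of the Schwarz type.
\emph{Adv. Math.} 12, 269--273, 1974.

\bibitem{petz} D.~Petz.
Monotone metrics on matrix spaces.
\emph{Linear Algebra Appl.} 244, 81--96, 1996.

\bibitem{raginsky} M.~Raginsky.
Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete
channels.
\emph{IEEE Trans. Inf. Theory} 62, 3355--3389, 2016.

\bibitem{ssv} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions: Theory and Applications}.
2nd edition, De Gruyter, 2012.

\bibitem{temme} K.~Temme, M.~J. Kastoryano, M.~B. Ruskai, M.~M. Wolf, and
F.~Verstraete.
The $\chi^2$-divergence and mixing times of quantum Markov processes.
\emph{J. Math. Phys.} 51, 122201, 2010.

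\bibitem{witsenhausen} H.~S. Witsenhausen.
On sequences of pairs of dependent random variables.
\emph{SIAM J. Appl. Math.} 28, 100--113, 1975.

\end{thebibliography}

\end{document}
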